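# Sharp Limits on the Shape of Population Trends in a Mixed Effects Model for Zero-inflated Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The association between a covariate and a microbial species is often reported as a population trend, the mean relative abundance as a function of the covariate. In the mixed effects model of Ren et al. (2020), which normalizes squared positive parts of Gaussian variables, this curve need not be monotone. We determine how irregular it can be when covariates enter linearly and random effects are Gaussian. For any number of species and latent factors, the product of $n+1$ peaks of a trend is at most the product of the $n$ valleys between them. If intercepts are free and the covariate axis may be stretched monotonically, this is the only restriction on limits of trends. In that setting we find the exact uniform approximation error for every continuous target. On a fixed design, we characterize the attainable trends of rare species on the logarithmic scale. For example, on an equally spaced design with peaks of height $m\to0$, the $n$ valleys can all be as low as $m^{4n/(4n-1)+o(1)}$, and this exponent is optimal. Up to a constant factor, which may be very small, trends approximate every positive continuous function on a compact covariate set, even when the species has zero regression coefficients.

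## 1 Introduction

Microbiome studies often ask how the abundance of a taxon changes with age, dose or another continuous characteristic of the host. Joint regression models answer with a fitted curve for each taxon. Relative abundances sum to one, so each curve depends on the parameters of all taxa. To interpret a fitted curve, one needs to know which shapes the model could have produced.

Logistic-normal models normalize exponentials of Gaussian variables (Xia et al., 2013; Grantham et al., 2020). With linear covariate effects their mean curves are log-concave, and hence unimodal. This follows from the theorem of Prékopa (1973), by an aggregation argument familiar from the theory of market shares (Caplin and Nalebuff, 1991). Logit models become universal approximators when basis expansions and general distributions of random coefficients are allowed (McFadden and Train, 2000).

Exact zeros can be obtained by replacing the exponential with a truncated power (Leininger et al., 2013; Ren et al., 2017). Ren et al. (2020) combined this link with fixed effects and latent factors, and proposed *population trends* as summaries of covariate effects. They gave an example in which a species with a positive coefficient first rises and then falls, and they named more flexible fixed effects as a direction for research. Later work has introduced other models for compositions with zeros, based on regression trees (Menezes et al., 2026), rectified distributions on the sphere (Han et al., 2026), or a separate presence process (Schwob et al., 2026). We know of no description of the trends that the truncated power model itself can produce.

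This manuscript gives such a description for linear covariate effects and Gaussian random effects. The curve of each individual is unimodal, yet the population trend $p$ can have arbitrarily many peaks. They are constrained by

$$p(w_0)\,p(w_2)\cdots p(w_{2n})\le p(w_1)\,p(w_3)\cdots p(w_{2n-1}),\qquad w_0\le w_1\le\dots\le w_{2n}. \tag{1}$$

For $n=1$ this reduces to Chebyshev's integral inequality. The general case rests on an inequality for nested unimodal functions that we have not seen elsewhere. It gives a lower bound on the approximation error that does not decrease with the number of species or factors. A matching construction shows that the bound is exact when the covariate axis may be stretched. Two further results concern rare species and keep the axis fixed. All constructions use free intercepts and widely separated parameter values.

Section 2 defines the model and records its convexity properties. Section 3 presents inequality (1) and its converse. Section 4 treats rare species, and Section 5 discusses the scope of the results. The proofs are in the Supplementary Material, after the references.

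## 2 Model

### 2.1 Fixed effects and population trends

Consider $I$ species and a covariate value $w\in\mathbb R^L$. Let

$$Q_i(w)=\mu_i+\langle v_i,w\rangle+\langle X_i,Y\rangle+\epsilon_i,$$

where $Y$ is a centered Gaussian vector of $K\ge0$ latent factors and the $\epsilon_i$ are $\mathcal N(0,1)$, all independent. We focus on species 1, whose relative abundance is

$$P(w)=\frac{\sigma_1\,Q_1(w)_+^{\kappa}}{\sum_i\sigma_i\,Q_i(w)_+^{\kappa}}. \tag{2}$$

Here $x_+=\max(x,0)$, and the ratio is zero when its numerator is zero. The weights $\sigma_i$ are positive, and only their ratios matter. We allow $I=\infty$ if the denominator is almost surely finite at each $w$. The exponent $\kappa\ge1$ is fixed throughout. Ren et al. (2020) use $\kappa=2$, and take $\kappa=1$ in their study of misspecification.

For fixed parameters $(\sigma,\mu,v,X)$, we call

$$p(w)=\mathbb E\,P(w)>0$$

a *trend*. The population average abundance of Ren et al. (2020, Section 3.2) averages one copy of $P(w)$ per sample. It converges to $p(w)$ as the number of independent samples grows.

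Except in Section 4.2, we take $w$ to be scalar. This covers every straight line in a multivariate covariate space. When one covariate varies and the others are held fixed, the latter supply the intercepts $\mu_i$. These are unrestricted as soon as one of the fixed covariates is nonzero.

### 2.2 Exceedance probabilities

Assume $I<\infty$. For $0<x<1$, the event $P(w)>x$ is

$$\Big(\sum_{i\ge2}\sigma_i\,Q_i(w)_+^\kappa\Big)^{1/\kappa}<\Big(\frac{\sigma_1(1-x)}{x}\Big)^{1/\kappa}Q_1(w).$$

Since $\kappa\ge1$, this defines an open convex set in the variables $(w,Y,\epsilon)$. Call a function $u$ *unimodal* if $u(w')\ge\min\{u(w),u(w'')\}$ whenever $w\le w'\le w''$. Every individual curve $w\mapsto P(w)$ is therefore unimodal.

Define $F_x(w)=\Pr(P(w)>x)$. It is nonincreasing in $x$, and

$$p(w)=\int_0^1F_x(w)\,dx. \tag{3}$$

We use two classical theorems. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $F_x$ is log-concave and hence unimodal. Next, for nonempty open convex sets $A,B$ and $0<t<1$, the standard Gaussian measure $\gamma$ satisfies

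$$\Phi^{-1}\big(\gamma((1-t)A+tB)\big)\ge(1-t)\,\Phi^{-1}(\gamma(A))+t\,\Phi^{-1}(\gamma(B)),$$

where $\Phi$ is the normal distribution function (Ehrhard, 1983). Applying this to sections of the convex set above shows that

$$w\mapsto\Phi^{-1}(F_x(w))\ \text{ is concave.} \tag{4}$$

When $I=\infty$, the trend is the pointwise limit of the trends obtained by keeping finitely many species.

### 2.3 The logistic-normal model

If (2) is replaced by $e^{Q_1}/\sum_i e^{Q_i}$, the abundance is log-concave in $(w,Y,\epsilon)$. By Prékopa's theorem the trend is then log-concave, so it has no valleys. For the link (2), only the functions $F_x$ are guaranteed to be log-concave, and the integral (3) can oscillate.

## 3 Shapes of population trends

We first examine trends at three covariate values, and then state the general results.

### 3.1 Two simplified cases

1. *The depth of one valley.* For $w_0\le w_1\le w_2$, unimodality gives $F_x(w_1)\ge F_x(w_0)F_x(w_2)$. Both factors decrease in $x$. Chebyshev's inequality, $\int_0^1 gh\ge\int_0^1 g\int_0^1 h$ for nonincreasing $g,h$, then gives
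$$p(w_1)\ge p(w_0)\,p(w_2).$$
A taxon whose mean abundance is 30% at two ages cannot fall below 9% in between.

2. *Three species.* Take $K=0$, $\sigma=(1,1,R^{4\kappa})$ and
$$Q_1=Rw+\epsilon_1,\qquad Q_2=R(w-1)+\epsilon_2,\qquad Q_3=-w/R^3+\epsilon_3,$$
and let $R\to\infty$. At $w=1$, species 3 takes over half of the samples and species 1 takes over the rest. At $w=R^2$, species 1 shares its half equally with species 2. At $w=R^4$, species 3 has disappeared. The three values of the trend tend to $1/2$, $1/4$ and $1/2$, which gives equality in case 1.

Applied to several valleys separately, case 1 would allow all of them to be this deep. The next result rules that out.

### 3.2 Peaks and valleys

**Proposition 1.** *Every trend of model (2) along a scalar covariate satisfies (1) for all $n\ge1$. Moreover $p=ab$, where $a$ is nondecreasing, $b$ is nonincreasing, and both take values in $[0,1]$.*

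The proof, in Section S1, uses only the unimodality of the $F_x$. Thus (1) holds for the mean of any $[0,1]$-valued response with unimodal exceedance probabilities. For finite $I$, this includes model (2) with any log-concave joint density for the terms $\langle X_i,Y\rangle+\epsilon_i$.

Products of an increasing and a decreasing logistic function are standard response curves in ecology (Huisman et al., 1993). Here a product form follows from the model, although the factors can be general monotone functions.

### 3.3 Attainable shapes

For continuous $f:[0,1]\to[0,1]$, let $\delta(f)$ be the infimum of the numbers $\delta>0$ such that

$$\prod_{k=0}^{n}\big(f(t_{2k})-\delta\big)_+\le\prod_{k=1}^{n}\big(f(t_{2k-1})+\delta\big)\qquad\text{for all }n\ge1,\ \ t_0\le\dots\le t_{2n}. \tag{5}$$

**Proposition 2.** *Let $p$ range over all trends of model (2), with free intercepts and any number of species. Let $\psi$ range over the increasing homeomorphisms of $[0,1]$. For every continuous $f:[0,1]\to[0,1]$,*

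$$\inf_{p,\psi}\ \sup_{0\le t\le1}|p(\psi(t))-f(t)|=\delta(f).$$

*The infimum is unchanged if we require $K=0$ and $I<\infty$. It is zero if and only if $f$ is the product of a nondecreasing and a nonincreasing function with values in $[0,1]$.*

The proof is in Section S2. Taking $\psi$ to be the identity shows that $\delta(f)$ is also a lower bound on the original covariate scale. Suppose, for instance, that the true mean abundance has four peaks of 0.5 separated by valleys of 0.1. Since $0.36^4>0.24^3$, every trend of the model has uniform error above 0.14. A constant curve already has error 0.2.

**Corollary 1.** *Let $p$ be a trend along a scalar covariate, let $0<m<1$ and let $n\ge1$.*

*(a) If $w_0<\dots<w_{2n}$ and $p(w_{2k})\ge m$ for all $k$, then $\max_k p(w_{2k-1})\ge m^{(n+1)/n}$.*

*(b) If $p\le m$ on an interval, its total variation there is at most $2m\log(e/m)$.*

*Both bounds are best possible when the parameters and the points $w_k$ are free.*

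By (a), a trend can fall from $m$ to $m/2$ and recover at most $\log_2(1/m)$ times.

## 4 Rare species

Corollary 1 allows more oscillation for rare species, but its sharpness relies on unevenly spaced points. In this section the covariate values are fixed in advance.

### 4.1 Fixed designs

Fix $w_0<\dots<w_N$. Call $\phi\in[0,\infty)^{N+1}$ *attainable* if there are trends $p_m$ such that

$$p_m(w_k)=m^{\phi_k+o(1)},\qquad k=0,\dots,N,$$

as $m\to0$ along some sequence. All parameters, including $I$ and $K$, may depend on $m$.

**Proposition 3.** *In model (2), with Gaussian random effects and free intercepts, $\phi$ is attainable if and only if one can write $\phi_k=y_k^2+s_k$ with $y_k,s_k\ge0$ so that*

$$\phi_k\le\big((1-t)y_j+ty_l\big)^2+\max(s_j,s_l) \tag{6}$$

*whenever $j<k<l$ and $w_k=(1-t)w_j+tw_l$. In that case the trends can be chosen for all small $m$, with $K=1$, $v_1=0$ and a number of species bounded in terms of $N$.*

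The proof is in Section S3. The decomposition has a direct interpretation. At $w_k$, the order of magnitude of the mean is set by a fraction $m^{y_k^2}$ of the samples, in which the species has abundance about $m^{s_k}$.

**Corollary 2.** *Fix $n\ge1$. Let $V_n(m)$ be the infimum of $\max_{1\le k\le n}p(2k-1)$ over all trends with $p(0),p(2),\dots,p(2n)\ge m$. Then*

$$V_n(m)=m^{\,4n/(4n-1)+o(1)}\qquad\text{as }m\to0.$$

Between two peaks of height $m$, the lowest attainable level is therefore $m^{4/3+o(1)}$ at the midpoint, and $m^2$ when the position of the valley is free. In the logistic-normal model it is $m$.

### 4.2 Relative trends

Often only fold changes of a rare species are of interest. These are unrestricted, for any number of covariates.

**Proposition 4.** *Let $\mathcal W\subset\mathbb R^L$ be compact, let $f:\mathcal W\to(0,\infty)$ be continuous, and let $\eta>0$. There are a constant $c>0$ and a trend $p$ of model (2), with free intercepts, $I<\infty$, $K=1$ and $v_1=0$, such that*

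$$\sup_{w\in\mathcal W}\Big|\frac{p(w)}{c\,f(w)}-1\Big|<\eta.$$

The proof is in Section S4. By Proposition 1, the constant $c$ must be exponentially small in the number of oscillations of $f$ between two fixed levels along a line, once $\eta$ is small enough to separate those levels.

## 5 Discussion

We described the population trends of a truncated power model with linear fixed effects. They are far richer than logistic-normal trends. The coefficients of a rare species may say nothing about the shape of its trend, since the other species can generate that shape entirely. Abundant species are more restricted: repeated deep declines followed by recoveries cannot be represented, however many latent factors are used.

The restriction concerns covariates that enter linearly, as age does within each nationality in the data analysis of Ren et al. (2020). It does not apply along the curved paths traced by the spline bases in their simulations. For a single species, even one quadratic term removes it. Give species 1 the constant mean $R$, give the others means $R\{\lambda^2-(w-u_i)^2\}$, and let $R\to\infty$. Nonnegative combinations of the resulting bumps approximate $1/f-1$ uniformly, for any continuous $f:[0,1]\to(0,1]$.

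Our results concern the trend at each parameter value. Inequality (1) is not preserved by averaging, so a posterior mean need not satisfy it, nor need an average over imputed residuals. Such estimates are averages of unimodal curves with values in $[0,1]$. The pairing in Section S1 shows that they always satisfy the weaker bound

$$\sum_{k=0}^n\hat p(w_{2k})-\sum_{k=1}^n\hat p(w_{2k-1})\le1.$$

Two questions remain open. We have not characterized trends on a fixed design outside the logarithmic regime of Proposition 3. Our constructions also use extreme parameter values, and we have not estimated how often multimodal trends occur under the prior.

## 6 Supplementary Materials

Sections S1–S4 contain the proofs of Propositions 1–4 and of the two corollaries.

---

# Supplementary Material

## S1 The inequality for peaks and valleys

We prove Proposition 1 through two lemmas.

**Lemma S1.** *Let $F_x$, $0<x<1$, be unimodal functions on $\mathbb R$ with values in $[0,1]$, and suppose that $F_x(w)$ is nonincreasing in $x$ for each $w$. Then $p=\int_0^1F_x\,dx$ satisfies (1).*

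*Proof.* Fix a finite set $T\subset\mathbb R$. For $g:T\to(0,\infty)$ define

$$\rho(g)=\max\frac{g(t_0)g(t_2)\cdots g(t_{2n})}{g(t_1)g(t_3)\cdots g(t_{2n-1})},$$

where the maximum is over $n\ge0$ and chains $t_0<\dots<t_{2n}$ in $T$. Allowing ties does not change the maximum, because equal neighbors cancel. Note that $\rho(cg)=c\rho(g)$ for $c>0$, and that $\rho(1)=1$.

1. We first show that if $u$ is unimodal and $0\le u\le\theta g$, then
$$\rho(g+u)\le(1+\theta)\,\rho(g). \tag{S1}$$
Put $q=g+u$, and let $t_0<\dots<t_{2n}$ attain $\rho(q)$. Deleting two consecutive points leaves a chain and cannot increase the ratio. Hence the value of $q$ at each odd index is at most its value at either neighbor.

   Let $2r$ be an even index at which $u$ is largest among the even indices. Pair every other even index $j$ with its neighbor $j'$ on the side of $2r$. This uses each odd index exactly once. Since $t_{j'}$ lies between $t_j$ and $t_{2r}$, unimodality gives $u(t_{j'})\ge u(t_j)$. We also have $q(t_{j'})\le q(t_j)$. Therefore
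$$\frac{g(t_j)}{q(t_j)}=1-\frac{u(t_j)}{q(t_j)}\ \ge\ 1-\frac{u(t_{j'})}{q(t_{j'})}=\frac{g(t_{j'})}{q(t_{j'})}.$$
Evaluating the ratio for $g$ on the same chain gives
$$\rho(g)\ge\rho(q)\,\frac{g(t_{2r})}{q(t_{2r})}\ge\frac{\rho(q)}{1+\theta}.$$

2. Fix an integer $M\ge2$. Set $g_1=1$ and $g_{k+1}=g_k+F_{k/M}$ for $1\le k<M$. The function $g_k$ is a sum of $k$ terms, each at least $F_{k/M}$. Thus (S1) applies with $\theta=1/k$, and
$$\rho(g_M)\le\prod_{k=1}^{M-1}\Big(1+\frac1k\Big)=M.$$
So $g_M/M$ satisfies (1) on $T$. These Riemann sums converge to $p$ as $M\to\infty$, and (1) passes to the limit. ∎

**Lemma S2.** *Let $g_-$ and $g_+$ be functions on an interval, with $0\le g_-\le1$ and $g_+>0$. Suppose that*

$$\prod_{k=0}^n g_-(t_{2k})\le\prod_{k=1}^n g_+(t_{2k-1})\qquad\text{for all } n\ge1,\ \ t_0\le\dots\le t_{2n}.$$

*Then $g_-\le ab\le g_+$ for some nondecreasing $a$ and nonincreasing $b$ with values in $[0,1]$.*

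*Proof.* With the convention $0/0=0$, define

$$a(t)=\sup_{n\ge0,\ t_0\le\dots\le t_{2n}\le t}\ \frac{\prod_{k=0}^n g_-(t_{2k})}{\prod_{k=1}^n g_+(t_{2k-1})},\qquad b(t)=\sup_{u\ge t}\frac{g_-(u)}{a(u)}.$$

These functions have the required monotonicity. We have $g_-\le a\le1$, so $b\le1$ and $ab\ge g_-$. For $u\ge t$, appending the points $t,u$ to a chain shows that $a(u)\ge a(t)g_-(u)/g_+(t)$. Taking the supremum over $u$ gives $a(t)b(t)\le g_+(t)$. ∎

*Proof of Proposition 1.* For $I<\infty$, inequality (1) follows from Section 2.2 and Lemma S1. It extends to $I=\infty$ by pointwise convergence. Lemma S2 with $g_-=g_+=p$ gives the factorization. ∎

## S2 The exact approximation error

*Proof of Proposition 2.*

1. *Lower bound.* The function $p\circ\psi$ satisfies (1). If it is uniformly within $\delta$ of $f$, then (5) holds. So the infimum is at least $\delta(f)$.

2. *Reduction to a finite sequence.* Fix $\delta>\delta(f)$ and $0<\eta<1$. Lemma S2, with $g_-=(f-\delta)_+$ and $g_+=f+\delta$, gives monotone factors $a,b$ with $|ab-f|\le\delta$. Replace them by $\max(a,\eta)$ and $\max(b,\eta)$. They are now positive, and $|ab-f|\le\delta+\eta$.

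   Choose $0=t_0<\dots<t_N=1$ so that $f$ oscillates by at most $\eta$ on each $[t_{k-1},t_k]$. Put $q_k=a(t_k)b(t_k)$. Define $a_0=q_0$, $b_0=1$ and
$$a_k=a_{k-1}\max(1,q_k/q_{k-1}),\qquad b_k=b_{k-1}\min(1,q_k/q_{k-1}).$$
Since $\max(1,q_k/q_{k-1})\le a(t_k)/a(t_{k-1})$, induction gives $a_k\le a(t_k)\le1$. Also $a_kb_k=q_k$, and
$$a_{k-1}b_k=\min(q_{k-1},q_k),\qquad a_kb_{k-1}=\max(q_{k-1},q_k). \tag{S2}$$
Set $a_{N+1}=1$.

3. *The species.* Take $K=0$ and two large numbers $R,D$. Let $w_k=R^{2k}$. Species 1 has weight 1 and $Q_1=Rw+\epsilon_1$. The remaining species are of two types.

   - For each $k\le N$ with $b_k<b_{k-1}$, add a *competitor*. Its weight is $1/b_k-1/b_{k-1}$, and its latent variable has mean $R(w-w_{k-1})$.
   - For each $k\le N+1$ with $a_{k-1}<a_k$, add a *dominant* species. Its weight is $D$, and its latent variable has mean $-\Phi^{-1}(a_{k-1}/a_k)-wR^{1-2k}$.

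   The probability that all dominant species are absent is
$$A_R(w)=\prod_{k:\,a_{k-1}<a_k}\Phi\big(\Phi^{-1}(a_{k-1}/a_k)+wR^{1-2k}\big).$$
This function is nondecreasing. As $R\to\infty$, the quantity $w_lR^{1-2k}$ tends to infinity for $k\le l$ and to zero for $k>l$. Hence
$$A_R(w_l)\to\prod_{k=l+1}^{N+1}\frac{a_{k-1}}{a_k}=a_l.$$
Similarly,
$$B_R(w)=\Big[1+\sum_{k=1}^N\Big(\frac1{b_k}-\frac1{b_{k-1}}\Big)\Big(1-\frac{w_{k-1}}{w}\Big)_+^\kappa\Big]^{-1}$$
is nonincreasing on $[1,\infty)$, and $B_R(w_l)\to b_l$.

4. *Convergence.* Let $P^\circ(w)$ be the share of species 1 when the dominant species are omitted. Divide each latent variable in this share by $Rw$. The resulting expression differs from $B_R(w)$ only through the terms $\epsilon_i/(Rw)$. By bounded convergence,
$$\mathbb E\sup_{w\ge1}|P^\circ(w)-B_R(w)|\to0\qquad\text{as }R\to\infty.$$
For fixed $R$, the trend decreases to $A_R(w)\,\mathbb EP^\circ(w)$ as $D\to\infty$, by independence of the errors. All these functions are continuous, because a share is continuous wherever $Q_1(w)\ne0$. By Dini's theorem, the convergence is uniform on $[w_0,w_N]$.

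   On $[w_{k-1},w_k]$, monotonicity gives
$$A_R(w_{k-1})B_R(w_k)\le A_R(w)B_R(w)\le A_R(w_k)B_R(w_{k-1}).$$
The two bounds converge to the quantities in (S2). Choose $R$ large and then $D$ large. On each such interval, the trend then lies between $\min(q_{k-1},q_k)-\eta$ and $\max(q_{k-1},q_k)+\eta$.

   Let $\psi$ be piecewise linear with $\psi(t_k)=w_k$. Then $|p\circ\psi-f|\le\delta+3\eta$. An affine change of covariate, absorbed into $(\mu,v)$, turns $[w_0,w_N]$ into $[0,1]$. Letting $\eta\to0$ and $\delta\downarrow\delta(f)$ proves the formula.

5. *The case of zero error.* If $f=ab$ with factors as in the statement, then
$$\prod_{k=0}^n f(t_{2k})=b(t_0)\,a(t_{2n})\prod_{k=1}^n a(t_{2k-2})\,b(t_{2k})\le\prod_{k=1}^n f(t_{2k-1}),$$
so $\delta(f)=0$. Conversely, if $\delta(f)=0$, Lemma S2 gives such products converging to $f$. By Helly's selection theorem, both factors converge pointwise along a subsequence. Their limits factorize $f$. ∎

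*Proof of Corollary 1.* Part (a) follows from (1). For (b), first let $I<\infty$. Markov's inequality gives $F_x\le\min(1,m/x)$. The variation of a nonnegative unimodal function is at most twice its supremum. By (3), the variation of $p$ is at most

$$2\int_0^1\min(1,m/x)\,dx=2m\log(e/m).$$

The same argument applies on any finite set of covariate values, so the bound extends to $I=\infty$ by pointwise convergence.

For sharpness, take $(a,b)=(m^{1-k/n},m^{k/n})$ at the point with index $2k$. Take $(a,b)=(m^{1-(k-1)/n},m^{k/n})$ at the point with index $2k-1$. Add an initial point with $(a,b)=(0,1)$ and a final point with $(a,b)=(1,0)$, and interpolate linearly. The product has peaks $m$, valleys $m^{(n+1)/n}$ and total variation

$$2m+2nm(1-m^{1/n}),$$

which tends to $2m\log(e/m)$ as $n\to\infty$. Proposition 2 approximates this product uniformly, up to a change of covariate scale. An arbitrarily small change of $m$ then meets the constraint in (a) or (b) exactly. ∎

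## S3 Logarithmic profiles on a fixed design

The following lemma is used here and in Section S4.

**Lemma S3.** *Let $\ell_2,\dots,\ell_I$ be affine functions on $\mathbb R^L$, let $\sigma_2,\dots,\sigma_I>0$, and let $Y\sim\mathcal N(0,1)$. Define*

$$\tilde p(w)=\mathbb E\Big[\Big(1+\sum_{i=2}^I\sigma_i\,(\ell_i(w)-Y)_+^\kappa\Big)^{-1}\Big].$$

*There are trends $p_R$ with $K=1$ and $v_1=0$ such that $p_R/\tilde p\to1$ uniformly on compact sets.*

*Proof.* Take $\sigma_1=1$, $Q_1=R+\epsilon_1$ and $Q_i=R(\ell_i(w)-Y)+\epsilon_i$. As $R\to\infty$, the abundance (2) converges almost surely to the integrand, uniformly on compact sets. Bounded convergence gives $p_R\to\tilde p$ uniformly on compact sets, and $\tilde p$ is positive and continuous. ∎

*Proof of Proposition 3.* Write $z=\sqrt{2\log(1/m)}$. For fixed $y\ge0$ we have $\Phi(-z(y+o(1)))=m^{y^2+o(1)}$.

1. *Necessity.* By truncating the list of species, we may assume $I<\infty$ while changing each $p_m(w_k)$ by at most a factor of two. Let $c_k=\sup_x xF_x(w_k)$. Markov's inequality and (3) give
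$$c_k\le p_m(w_k)\le\int_0^1\min(1,c_k/x)\,dx=c_k\log(e/c_k).$$
For every $\eta>0$, the last expression is at most a constant times $c_k^{1-\eta}$. Hence $c_k=m^{\phi_k+o(1)}$.

   Choose $x_k$ with $x_kF_{x_k}(w_k)\ge c_k/2$. Both factors are at most one, so along a subsequence
$$x_k=m^{s_k+o(1)},\qquad F_{x_k}(w_k)=m^{y_k^2+o(1)},$$
where $s_k,y_k\ge0$ and $s_k+y_k^2=\phi_k$.

   Let $j<k<l$ and $t$ be as in (6), and put $x=\min(x_j,x_l)$. Then $F_x(w_j)\ge F_{x_j}(w_j)$ and $F_x(w_l)\ge F_{x_l}(w_l)$. Using (4) and the bound $\Phi^{-1}(u)\ge-\sqrt{2\log(1/u)}$, we obtain
$$\Phi^{-1}(F_x(w_k))\ge-z\big((1-t)y_j+ty_l+o(1)\big).$$
The inequality $p_m(w_k)\ge xF_x(w_k)$ now yields (6).

2. *Construction.* Assume (6). Fix $s^*>\max_k\phi_k$ and let $\mathcal S=\{s_0,\dots,s_N,s^*\}$. For $s\in\mathcal S$, let $G_s$ be the lower convex envelope of the points $(w_j,y_j)$ with $s_j<s$. Set $G_s=+\infty$ outside the convex hull of the corresponding $w_j$. In particular, $G_s\equiv+\infty$ for the smallest $s$.

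   For every $s\in\mathcal S$ and every $k$, choose an affine function $\ell_{s,k}$ such that
$$\ell_{s,k}(w_j)\le y_j\ \text{ whenever }s_j<s,\qquad \ell_{s,k}(w_k)\ge\min\{G_s(w_k),\sqrt{\phi_k}\}.$$
If $G_s(w_k)$ is finite, a supporting line of $G_s$ has these properties. Otherwise, a sufficiently steep line through $(w_k,\sqrt{\phi_k})$ has them.

   By Lemma S3, it suffices to study $\tilde p(w)=\mathbb E\,H(w,Y)$, where
$$H(w,Y)=\Big(1+\sum_{s\in\mathcal S}\sum_{k=0}^N m^{-s}\big(z\,\ell_{s,k}(w)+1-Y\big)_+^\kappa\Big)^{-1}.$$

3. *Lower bound at $w_j$.* On the event $Y>zy_j+1$, all terms with $s>s_j$ vanish. The remaining sum is $O(z^\kappa m^{-s_j})$. The event has probability $m^{y_j^2+o(1)}$, so $\tilde p(w_j)\ge m^{\phi_j+o(1)}$.

4. *Upper bound at $w_k$.* Suppose $Y=zy$ with $y<\sqrt{\phi_k}$. Let $s$ be the largest element of $\mathcal S$ with $y<G_s(w_k)$. Then $y<\ell_{s,k}(w_k)$, so $H(w_k,zy)\le m^s$.

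   We claim that $s\ge\phi_k-y_+^2$. This is clear if $s=s^*$. Otherwise, let $s'$ be the next element of $\mathcal S$, so that $y\ge G_{s'}(w_k)\ge0$. The value $G_{s'}(w_k)$ is either $y_k$ with $s_k\le s$, or a chord value $(1-t)y_j+ty_l$ with $j<k<l$ and $s_j,s_l\le s$. In the first case the claim follows from $\phi_k=y_k^2+s_k$. In the second it follows from (6).

   The density of $Y/z$ is $z\,m^{y^2}/\sqrt{2\pi}$. Split the expectation into the regions $y<0$, $0\le y<\sqrt{\phi_k}$ and $y\ge\sqrt{\phi_k}$. This gives
$$\tilde p(w_k)\le m^{\phi_k}+z\sqrt{\phi_k}\,m^{\phi_k}+\Phi(-z\sqrt{\phi_k})=m^{\phi_k+o(1)}.\qquad∎$$

*Proof of Corollary 2.*

1. Consider admissible trends along any sequence $m\to0$. By (1), all their values on the design lie in $[m^2,1]$. Along a subsequence they therefore define an attainable $\phi$, with $\phi_0,\phi_{2n}\le1$. Reflecting the design if necessary, assume $s_0\ge s_{2n}$. Apply (6) with $j=0$, $k=1$, $l=2n$ and $t=1/(2n)$. Since $y_{2n}\le1$ and $s_0\le1-y_0^2$,
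$$\phi_1\le\big((1-t)y_0+t\big)^2+1-y_0^2\le\frac{2}{2-t}=\frac{4n}{4n-1}.$$
The second inequality follows by maximizing the concave quadratic, whose maximum is at $y_0=(1-t)/(2-t)$. Thus $V_n(m)\ge m^{4n/(4n-1)+o(1)}$.

2. Conversely, take
$$y_k=\frac{2n-1+k}{4n-1},\qquad s_k=1-y_{2\lfloor k/2\rfloor}^2,\qquad k=0,\dots,2n.$$
The $y_k$ are affine in $k$, and the $s_k$ are nonnegative and nonincreasing. Hence $\phi_k=y_k^2+s_k$ satisfies (6). We have
$$\phi_{2k}=1,\qquad \phi_{2k+1}=1+\frac{4n-1+4k}{(4n-1)^2}\ge\frac{4n}{4n-1}.$$
Apply Proposition 3 with $m^{1-\eta}$ in place of $m$, so that the peaks exceed $m$ for small $m$. Letting $\eta\to0$ gives the matching upper bound. ∎

## S4 Approximation of relative trends

*Proof of Proposition 4.*

1. *Reduction.* Extend $f$ to a nonnegative continuous function on $\mathbb R^L$ with compact support. Convolve it with the kernel $(2\lambda)^{-L}e^{-\|w\|_1/\lambda}$ for small $\lambda$, and replace the integral by a Riemann sum. This approximates $f$ uniformly on $\mathcal W$, where $f$ is bounded away from zero. We may therefore assume that
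$$f=\sum_{r=1}^M e^{-U_r},\qquad U_r=\max_{1\le l\le d}\ell_{r,l},$$
with affine functions $\ell_{r,l}$ and $d=2^L$.

2. *Construction.* Let $z\to\infty$. All estimates below are uniform in $w\in\mathcal W$. For $1\le r\le M$, put
$$\tau_{r,l}(w)=rz+\frac{\ell_{r,l}(w)}{rz},\qquad \tau_r=\max_l\tau_{r,l},\qquad \pi_r=\Phi(-rz).$$
Also set $\pi_0=e^z$. By Lemma S3, it suffices to prove that $\mathbb E\,H(w,Y)=\pi_M\,(f(w)+o(1))$, where
$$H(w,Y)=\Big(1+\sum_{r=1}^M\frac{\pi_{r-1}}{d\,z^\kappa\,\pi_M}\sum_{l=1}^d(\tau_{r,l}(w)-Y)_+^\kappa\Big)^{-1}.$$
Consecutive thresholds $\tau_r$ differ by $z+o(1)$. The Gaussian tail formula $\Phi(-t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives
$$\Pr(Y>\tau_r)=\pi_r\,\big(e^{-U_r(w)}+o(1)\big),$$
$$\Pr(Y>\tau_r+1)=O(e^{-z}\pi_r),\qquad \Pr(\tau_r-z^{-2}\le Y\le\tau_r)=O(\pi_r/z).$$

3. *Main terms.* Suppose $\tau_r\le Y\le\tau_r+1$. The terms of the outer sum with index at most $r$ vanish. A term with index $r'>r$ equals
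$$(1+o(1))\,(r'-r)^\kappa\,\pi_{r'-1}/\pi_M.$$
If $r<M$, the term $r'=r+1$ dominates both the later terms and the constant 1. If $r=M$, then $H=1$. In either case $H=(1+o(1))\pi_M/\pi_r$. This interval therefore contributes $\pi_M(e^{-U_r(w)}+o(1))$ to the expectation.

4. *Remainders.* The rest of the real line consists of three kinds of intervals. Write $\tau_0=-\infty$.

   - On $[\tau_r-z^{-2},\tau_r]$, we have $H=O(\pi_M/\pi_r)$, because $H$ is nondecreasing in $Y$. The contribution is $O(\pi_M/z)$.
   - On $(\tau_{r-1}+1,\tau_r-z^{-2})$, the largest summand with index $r$ gives $H\le d\,z^{3\kappa}\pi_M/\pi_{r-1}$. The probability of this interval is $O(e^{-z}\pi_{r-1})$, also for $r=1$ by the choice of $\pi_0$. The contribution is $O(z^{3\kappa}e^{-z}\pi_M)$.
   - On $(\tau_M+1,\infty)$, the contribution is $O(e^{-z}\pi_M)$.

   All remainders are $o(\pi_M)$. Summing the main terms proves the proposition, with $c=\pi_M$ for sufficiently large $z$. ∎
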